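# Sampling for Top-K Frequent Itemsets: A Counterexample to the Negative Border Bound and a Short Proof of a Corrected One

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$K$ frequent itemsets of a large dataset can be approximated by mining a random sample. The main theorem of Santosh Ravi Kiran [10] states that, for $n$ items, error $\epsilon$ and failure probability $\delta$, a sample of $\frac{2}{\epsilon^2}\ln\frac{2K+nK(K+1)}{\delta}$ transactions is enough. This statement cannot be proved at full strength, because it is false: even for $K=1$ the output can be wrong with probability 1.

We give a short proof of a corrected bound for the same output and every dataset. It has an additional term of order $n/\epsilon$, which drops to order $\log(K+1)\log(2n)/\epsilon$ if long itemsets tied for the last place are discarded. For $\epsilon\le 1/2$, $\delta<1/2$ and $n\ge 10\log_2(K+1)$, we determine the additional term needed by each of these two outputs up to a constant factor.

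The same argument proves the original statement, with its exact sample size, if fewer than $K(K+1)$ itemsets have frequency above the $K$-th highest frequency minus $\epsilon$. It also shows that four times the original sample size suffices on every dataset for a pruned output, which may contain fewer than $K$ itemsets.

## 1 Introduction

Frequent itemsets are the groups of items that often occur together in a collection of transactions, such as the purchases made at a store. They are the raw material for association rules.

### 1.1 Top-K frequent itemsets mining

In the top-$K$ version of the problem, the user asks for the $K$ itemsets of highest frequency, together with those tied with the last of them. Exact mining reads the whole dataset. It is therefore useful to know how small a random sample can be mined in its place.

### 1.2 Sampling for Top-K frequent itemsets mining

Pietracaprina, Riondato, Upfal and Vandin [7] gave a sufficient sample size, known as the PRUV bound. When itemset length is unrestricted, it grows like $n/\epsilon^2$. The main result of [10], the $NBI^a$ bound, claims to make the dependence on $n$ logarithmic by comparing maximal frequent itemsets with negative border itemsets.

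That claim is false, so we prove corrected versions of it. The proofs dispense with maximal itemsets and with the comparison of frequent and infrequent pairs. They use two elementary lemmas and the usual binomial tail bounds.

### 1.3 Our Contributions

- We give a counterexample to the $NBI^a$ bound at the values $\epsilon=0.02$, $\delta=0.01$ used in [10] (Proposition 1).
- We prove a corrected bound for the same output, with no assumption on the dataset (Theorem 1).
- We show that the correction is necessary for $\epsilon\le1/2$, $\delta<1/2$ and large $n$. If $K$ is also large in terms of $\epsilon$, no tie-breaking rule restores the original bound (Propositions 2 and 3).
- We prove the original statement unchanged in two cases: when $\epsilon$ is small in terms of $n,K,\delta$ (Corollary 2), and when fewer than $K(K+1)$ itemsets are frequent or nearly so (Theorem 2).
- We obtain a bound logarithmic in $n$ for every dataset, if the output may have fewer than $K$ itemsets (Theorem 3).

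**Organization.** Section 2 fixes the definitions. Section 3 contains the counterexample, the corrected bounds and the lower bounds. Section 4 treats relative error and Section 5 the pruned output. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2 Problem Formulation

### 2.1 Top-K Frequent Itemsets

A dataset $D$ is a finite non-empty multiset of subsets of $I$, called transactions. An itemset is a non-empty subset of $I$. A sample $S$ consists of $s$ transactions drawn uniformly from $D$ with replacement. Table 1 lists the remaining notation. Throughout, $\epsilon,\delta\in(0,1)$, $1\le w\le n$ and $1\le K\le m$.

| Term | Notation |
|---|---|
| Number of items in $I$ | $n$ |
| Itemsets of length at most $w$, and their number | $U=U(I,w)$, $m$ |
| Fraction of transactions of $D$, of $S$, containing $x$ | $f_D(x)$, $f_S(x)$ |
| Sampling error $f_S(x)-f_D(x)$ | $\mathrm{err}(x)$ |
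| $K$-th largest value of $f_D$, of $f_S$, on $U$ (with multiplicity) | $\theta$, $\sigma$ |
| A fixed choice of $K$ members of $U$ with largest $f_D$ | $T$ |
| $\lfloor\log_2(K+1)\rfloor$ | $k$ |

*Table 1: Summary of notation*

Thus $f_D\ge\theta$ on $T$, $f_D\le\theta$ on $U\setminus T$, and at most $K-1$ members of $U$ have $f_D>\theta$. Mining the sample returns

$$\mathrm{TOPK}(S,I,K,w)=\{x\in U: f_S(x)\ge\sigma\},$$

each itemset being reported with its sample frequency. The family $\mathrm{TOPK}(D,I,K,w)$ is defined in the same way. We omit $w$ in the unrestricted case $w=n$, where $m=2^n-1$.

### 2.2 Absolute and relative ε-approximation

**Definition 1** ([7, 10]). A family $W\subseteq U$ is an *absolute $\epsilon$-approximation* to $\mathrm{TOPK}(D,I,K,w)$ if

- **C1:** $f_D(x)\ge\theta-\epsilon$ for all $x\in W$;
- **C2:** $f_D(x)<\theta+\epsilon$ for all $x\in U\setminus W$;
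- **C3:** $|\mathrm{err}(x)|\le\epsilon$ for all $x\in W$.

For a *relative $\epsilon$-approximation*, replace $\epsilon$ by $\epsilon\theta$ in C1 and C2, and by $\epsilon f_D(x)$ in C3.

The definition in [7] also requires $|W|\ge K$. All our outputs meet this requirement except the one in Section 5.

## 3 Absolute ε-approximation

We first refute the existing bound. We then prove the corrected bound and evaluate its tightness. Last, we recover the original sample size under an assumption on the dataset.

### 3.1 The $NBI^a$ bound

#### 3.1.1 Claimed bound on the sample size

Section 4.2.1 of [10] asserts the following. For every dataset, if the sample has size

$$s_{NBI}=\frac{2}{\epsilon^2}\ln\frac{2K+nK(K+1)}{\delta}$$

(rounded up), then $\mathrm{TOPK}(S,I,K)$ is an absolute $\epsilon$-approximation to $\mathrm{TOPK}(D,I,K)$ with probability at least $1-\delta$.

#### 3.1.2 A counterexample

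**Proposition 1.** *Let $I=\{0,1,\dots,N\}$, and let $D$ consist of the $N$ transactions $I\setminus\{i\}$, $1\le i\le N$. If $s<(1-\epsilon)N$, then $\mathrm{TOPK}(S,I,1)$ violates C1 for every sample of size $s$.*

*Proof.* Item $0$ is in every transaction, so $\theta=1$. Let $x$ be the intersection of the sampled transactions. It contains $0$ and has $f_S(x)=1$, so it is reported. A transaction $I\setminus\{i\}$ contains $x$ only if it was sampled. Hence $f_D(x)\le s/N<\theta-\epsilon$. ∎

For $N=100{,}000$, $\epsilon=0.02$ and $\delta=0.01$, the claimed sample size is $84{,}057$. Every sample of size below $98{,}000$ fails.

In this example $\{0\}$ is the only top-1 itemset of $D$, and $\theta=1$. The bounds $MFI^a$, $NBI^r$ and $MFI^r$ of [10] are then also $O(\log n)$ for fixed $\epsilon$ and $\delta$. So they too fail for large $N$.

The derivation in [10] has two gaps. It applies a tail inequality that needs a frequency difference of at least $\epsilon$ to pairs whose difference may be far smaller (here it is $1/N$). It also checks C3 on the top-$K$ itemsets of $D$, whereas C3 concerns the reported itemsets.

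### 3.2 Corrected bound based on the Negative Border

Our upper bounds use only the following standard inequalities.

**Fact 1** ([4], [5, Theorem 4.5]). *Let $\hat p$ be the observed frequency of an event of probability $p$ in $s$ independent trials. For $\lambda>0$,*

$$\Pr(\hat p-p\ge\lambda)\le e^{-2s\lambda^2},\qquad \Pr(p-\hat p\ge\lambda)\le e^{-2s\lambda^2},\qquad \Pr(p-\hat p>\lambda\sqrt p)\le e^{-s\lambda^2/2}.$$

The third is the Chernoff bound $\Pr(\hat p\le(1-a)p)\le e^{-a^2ps/2}$ with $a=\lambda/\sqrt p$. Its event is empty when $\lambda\ge\sqrt p$.

The first lemma assigns to each itemset a subset taken from a short list.

**Lemma 1.** *Let $t$ be real, and let $r$ members of $U$ have $f_D>t$. There is a map $b:U\to U$, independent of the sample and taking at most $n(r+1)$ values, such that*

- *$b(x)=x$ if $f_D(x)>t$;*
- *$b(x)\subseteq x$ and $f_D(b(x))\le t$ otherwise.*

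*In particular,*

$$f_S(x)\le f_S(b(x))\le\max\{f_D(x),t\}+\mathrm{err}(b(x)).\tag{1}$$

*Proof.* When $f_D(x)\le t$, let $b(x)$ be a minimal non-empty subset of $x$ with $f_D\le t$. In both cases, deleting an item from $b(x)$ leaves the empty set or one of the $r$ itemsets with $f_D>t$. So there are at most $n(r+1)$ values. Inequality (1) holds because a transaction containing $x$ contains $b(x)$. ∎

The second lemma reduces C1, C2 and C3 to two one-sided estimates.

**Lemma 2.** *Let $\alpha,\beta>0$ and $\alpha+\beta\le\epsilon$. Suppose that*

- **(A)** $\mathrm{err}(x)>-\alpha$ *for all $x\in T$;*
- **(B)** $f_S(x)<\max\{f_D(x),\theta-\epsilon\}+\beta$ *for all $x\in U$.*

*Then $\mathrm{TOPK}(S,I,K,w)$ is an absolute $\epsilon$-approximation to $\mathrm{TOPK}(D,I,K,w)$.*

*Proof.* By (A), at least $K$ itemsets have $f_S>\theta-\alpha$. By (B), at most $K-1$ have $f_S\ge\theta+\beta$. Hence $\theta-\alpha<\sigma<\theta+\beta$.

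If $f_D(x)\ge\theta+\epsilon$, then $x\in T$ and $f_S(x)>\theta+\epsilon-\alpha>\sigma$. This gives C2.

If $x$ is reported, then $f_S(x)>\theta-\alpha\ge\theta-\epsilon+\beta$. So (B) forces $f_D(x)>\theta-\epsilon$, which gives C1, and (B) then reads $\mathrm{err}(x)<\beta$. Also $\mathrm{err}(x)>-\alpha$: by (A) if $x\in T$, and because $f_D(x)\le\theta$ otherwise. This gives C3. ∎

#### 3.2.1 Upper bound on the sample size

The error of $x$ differs from the error of $b(x)$ only through transactions that contain $b(x)$ but not $x$. In the critical case these have probability about $\epsilon$. Controlling $m$ such rare events takes order $(\ln m)/\epsilon$ samples, rather than $(\ln m)/\epsilon^2$.

**Theorem 1.** *For every dataset and every $w$, including $w=n$, if*

$$s\ge\frac{2}{\epsilon^2}\left(\sqrt{\ln\frac{3K\sqrt n}{\delta}}+\sqrt{\epsilon\ln\frac{3m}{\delta}}\right)^2,\tag{2}$$

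*then $\mathrm{TOPK}(S,I,K,w)$ is an absolute $\epsilon$-approximation to $\mathrm{TOPK}(D,I,K,w)$ with probability at least $1-\delta$.*

*Proof.* Put

$$\alpha=\sqrt{\frac{\ln(3K/\delta)}{2s}},\qquad \eta=\sqrt{\frac{\ln(3nK/\delta)}{2s}},\qquad \rho=\sqrt{\frac{2\epsilon\ln(3m/\delta)}{s}}.$$

Since $\alpha+\eta\le\sqrt{2(\alpha^2+\eta^2)}=\sqrt{(2/s)\ln(3K\sqrt n/\delta)}$, condition (2) gives $\alpha+\eta+\rho\le\epsilon$.

Take $b$ from Lemma 1 with $t=\theta$. It has at most $nK$ values. The event that a transaction contains $b(x)$ but not $x$ has probability $p_x=f_D(b(x))-f_D(x)$ and observed frequency $f_S(b(x))-f_S(x)$. By Fact 1 and the union bound, each of the following statements fails with probability at most $\delta/3$:

1. $\mathrm{err}(x)>-\alpha$ for all $x\in T$;
2. $\mathrm{err}(y)<\eta$ for all values $y$ of $b$;
3. $\mathrm{err}(x)-\mathrm{err}(b(x))\le\rho\sqrt{p_x/\epsilon}$ for all $x\in U$.

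Assume all three. The first is (A), and the other two give $\mathrm{err}(x)<\eta+\rho\sqrt{p_x/\epsilon}$. We check (B) with $\beta=\eta+\rho$.

If $p_x\le\epsilon$, then $\mathrm{err}(x)<\beta$. If $p_x>\epsilon$, then $b(x)\ne x$, so $f_D(x)\le\theta-p_x$. Therefore

$$f_S(x)<\theta-p_x+\eta+\rho\,\frac{p_x}{\epsilon}=\theta+\eta-\frac{p_x}{\epsilon}(\epsilon-\rho)\le\theta-\epsilon+\beta .$$

Lemma 2 completes the proof. ∎

For $w=n$, which is the setting of [10], the size in (2) is

$$O\left(\frac1{\epsilon^2}\ln\frac{3nK}{\delta}+\frac n\epsilon\right).$$

The linear term is caused by long itemsets tied for the last place. They can be discarded without asking the user to choose $w$.

**Corollary 1.** *Let $1\le K\le2^n-1$, and let (2) hold with $m=|U(I,k)|\le(en/k)^k$. With probability at least $1-\delta$, $\mathrm{TOPK}(S,I,K,k)$ is an absolute $\epsilon$-approximation to the unrestricted $\mathrm{TOPK}(D,I,K)$. The size in (2) is then*

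$$O\left(\frac1{\epsilon^2}\ln\frac{3nK}{\delta}+\frac k\epsilon\ln\frac{en}{k}\right).$$

*Proof.* List all itemsets by decreasing $f_D$, with shorter ones first among ties. Each itemset comes after its non-empty proper subsets. So an itemset $x$ among the first $K$ has $2^{|x|}-1\le K$, that is, $|x|\le k$.

It follows that $K\le m$ and that $\theta$ is the same for $w=k$ as for $w=n$. Itemsets longer than $k$ have $f_D\le\theta$, so they satisfy C2. Now apply Theorem 1 with $w=k$. ∎

The same ordering, applied to $f_S$, shows that this output is $\mathrm{TOPK}(S,I,K)$ with only some itemsets of sample frequency exactly $\sigma$ removed.

Comparing (2) with $s_{NBI}$ gives the original statement for small $\epsilon$.

**Corollary 2.** *The statement of Section 3.1.1 holds for every dataset if*

$$\sqrt{\epsilon\ln\frac{3\cdot2^n}{\delta}}\le\sqrt{\ln\frac{2K+nK(K+1)}{\delta}}-\sqrt{\ln\frac{3K\sqrt n}{\delta}}.$$

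The right side is always positive, because $2K+nK(K+1)\ge2K(1+n)\ge4K\sqrt n$.

#### 3.2.2 Tightness evaluation

For moderate $K$, the correction in Corollary 1 can be small. Take the Retail parameters of [10]: $n=16{,}470$, $K=50$, $\epsilon=0.02$ and $\delta=0.01$. Then $s_{NBI}\approx1.11\cdot10^5$, while Corollary 1 requires about $1.15\cdot10^5$ samples. The PRUV bound with $w=k=5$ is about $2.62\cdot10^5$.

In general the correction cannot be avoided. We first consider the output with all ties included.

**Proposition 2.** *Let $\epsilon\le1/2$, $N=n-\lceil\log_2(K+1)\rceil$ and $1\le s\le N/(8\epsilon)$. On some dataset, $\mathrm{TOPK}(S,I,K)$ violates C1 with probability at least $1/2$.*

*Proof.* Mark $N$ of the items, and let $R=\lfloor N/(2\epsilon)\rfloor$. Then $R\ge N$ and $R\ge4s$. Let $D$ contain $I\setminus\{i\}$ for each marked $i$, and $R-N$ copies of $I$. The unmarked items form at least $K$ itemsets of frequency 1, so $\theta=1$.

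Let $v$ be the number of distinct transactions $I\setminus\{i\}$ in the sample. Its mean is at most $sN/R\le N/4$, so $v<N/2$ with probability at least $1/2$ by Markov's inequality. The intersection $x$ of the sampled transactions is always reported. When $v<N/2$, it has $f_D(x)=1-(N-v)/R<1-\epsilon$. ∎

The next bound holds however ties are broken.

**Proposition 3.** *Let $\epsilon\le1/2$, $K\ge3$, $n>5k$ and $1\le s\le\frac{k}{16\epsilon}\ln\frac{n}{5k}$. On some dataset, with probability at least $1/2$, every family of $K$ or more members of $\mathrm{TOPK}(S,I,K)$ violates C3.*

*Proof.* Choose a rational $q\in(0,1)$ with $4k\le nq^s\le5k$. Let $D$ be a dataset in which a random transaction contains each item independently with probability $q$. A finite such dataset exists because $q$ is rational.

Let $J$ be the intersection of the sampled transactions. Its size is binomial with mean $nq^s$ and variance at most $5k$. By Chebyshev's inequality, $k<|J|<8k$ with probability at least $1-5/(9k)>1/2$. Assume this event.

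Since $2^{|J|}-1\ge K$, the family $\mathrm{TOPK}(S,I,K)$ consists exactly of the non-empty subsets of $J$. The number of subsets of $J$ of size at most $k/8$, including the empty set, is at most

$$\sum_{y\subseteq J}64^{k/8-|y|}=64^{k/8}\left(1+\tfrac1{64}\right)^{|J|}\le(64e)^{k/8}<2^k\le K+1 .$$

So any $K$ members include an itemset $x$ with $|x|>k/8$. It has $f_S(x)=1$, whereas

$$f_D(x)<q^{k/8}\le(5k/n)^{k/(8s)}\le e^{-2\epsilon}\le1-\epsilon .\qquad∎$$

The conclusion also holds for $K\in\{1,2\}$, where $k=1$. Then $\Pr(|J|\le1)\le e^{-9/8}<1/2$ by the Chernoff bound with $a=3/4$, and every itemset has $|x|>k/8$.

Suppose now that $\epsilon\le1/2$, $\delta<1/2$ and $n\ge10\log_2(K+1)$. Then $N\ge n/2$, and $\ln(n/5k)$ is within a constant factor of $\ln(en/k)$. So the terms $n/\epsilon$ and $(k/\epsilon)\ln(en/k)$ are necessary for their respective outputs, up to constant factors.

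If moreover $k>32/\epsilon$, then $\lceil s_{NBI}\rceil$ lies in the range of Proposition 3 for all large $n$. Thus the claim of [10] is also false under every convention that reports exactly $K$ top itemsets, although this second counterexample needs a very large $K$.

### 3.3 Bound assuming a count of nearly frequent itemsets

Applying Lemma 1 at the level $\theta-\epsilon$ gives (B) directly.

**Theorem 2.** *Let $r$ itemsets have $f_D>\theta-\epsilon$, where $w=n$. If*

$$s\ge\frac2{\epsilon^2}\ln\frac{K+n(r+1)}{\delta},$$

*then $\mathrm{TOPK}(S,I,K)$ is an absolute $\epsilon$-approximation with probability at least $1-\delta$. In particular, the statement of Section 3.1.1 holds for every dataset with $r<K(K+1)$.*

*Proof.* Take $b$ from Lemma 1 with $t=\theta-\epsilon$. By Fact 1, we have $\mathrm{err}>-\epsilon/2$ on $T$ and $\mathrm{err}<\epsilon/2$ on the values of $b$, except with probability at most $(K+n(r+1))e^{-s\epsilon^2/2}\le\delta$. By (1), Lemma 2 applies with $\alpha=\beta=\epsilon/2$. ∎

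The derivation in [10] tacitly treats the top itemsets as exactly $K$ in number and separated from all others by at least $\epsilon$. That is the case $r=K$ of Theorem 2.

## 4 Relative ε-approximation

**Corollary 3.** *Suppose that $0<\theta_0\le\theta$, and let $\epsilon'=\epsilon\theta_0/(1+\epsilon)$. Every absolute $\epsilon'$-approximation is a relative $\epsilon$-approximation. Hence Theorem 1 and Corollary 1, used with $\epsilon'$, give relative guarantees.*

*Proof.* C1 and C2 follow from $\epsilon'\le\epsilon\theta$. A reported itemset has $f_D(x)\ge\theta-\epsilon'\ge\theta/(1+\epsilon)$. So $|\mathrm{err}(x)|\le\epsilon'\le\epsilon f_D(x)$, which is C3. ∎

## 5 A Pruning Algorithm

The lower bounds above exploit itemsets at the very bottom of the output. If fewer than $K$ itemsets may be reported, a logarithmic sample size can be recovered. Take $w=n$, compute $\sigma$, and return

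$$W=\{x: f_S(x)\ge\sigma+\epsilon/2\}.$$

This family has fewer than $K$ members and may be empty.

**Theorem 3.** *For every dataset, $W$ satisfies C1, C2 and C3 with probability at least $1-\delta$ if*

$$s\ge\frac2{\epsilon^2}\left(\sqrt{\ln\frac{2K}\delta}+\sqrt{\ln\frac{2nK}\delta}\right)^2 .$$

*This size is at most $4s_{NBI}$. For fixed $K$ and $\delta$, its ratio to $s_{NBI}$ tends to 1 as $n\to\infty$.*

*Proof.* Put $\alpha=\sqrt{\ln(2K/\delta)/(2s)}$ and $\eta=\sqrt{\ln(2nK/\delta)/(2s)}$, so that $\alpha+\eta\le\epsilon/2$. Apply Lemma 1 with $t=\theta$. By Fact 1 and (1), with probability at least $1-\delta$,

$$\mathrm{err}>-\alpha\ \text{ on }T,\qquad f_S(x)<\max\{f_D(x),\theta\}+\eta\ \text{ for all }x.$$

As in Lemma 2, this gives $\theta-\alpha<\sigma<\theta+\eta$.

If $x\in W$, then $f_S(x)>\theta-\alpha+\epsilon/2\ge\theta+\eta$. Hence $f_D(x)>\theta$, so $x\in T$ and $-\alpha<\mathrm{err}(x)<\eta$. This gives C1 and C3.

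If $f_D(x)\ge\theta+\epsilon$, then $f_S(x)>\theta+\epsilon-\alpha\ge\theta+\eta+\epsilon/2>\sigma+\epsilon/2$. This gives C2.

The factor 4 follows from $2nK\le nK(K+1)$. For fixed $K$ and $\delta$, both sizes are $(2+o(1))\epsilon^{-2}\ln n$. ∎

## 6 Related Work

Toivonen [11] used the negative border to check the result of mining a sample. Riondato and Vandin [9] excluded false positives at a given threshold by bounding the errors on the true negative border and passing to supersets. Inequality (1) is that idea. The proposal to bound the size of the border in terms of $n$ and $K$ for top-$K$ sampling is from [10].

The closest valid bound that we know is the PRUV bound $\frac2{\epsilon^2}\ln\frac{2m+K(m-K)}\delta$ of [7], which is proved by a union bound over pairs. Theorem 1 lowers the order of its $\ln m$ term from $1/\epsilon^2$ to $1/\epsilon$. Lemma 2 is a one-sided form of the reasoning in [7, Theorem 3]. Datasets with independent items are used for a lower bound in [7, Theorem 2].

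Riondato and Upfal [8] obtained samples of size $O(\epsilon^{-2}(d+\ln(1/\delta)))$, where $d$ bounds the VC-dimension of the dataset. Their guarantee is stronger in that no true top-$K$ itemset is missed, but $d$ can be linear in $n$. The transactions of Proposition 1 appear in their proof that the VC-dimension bound is attained. Data-dependent bounds through Rademacher averages are developed in [6].

Using the small variance of the difference of two nearby functions, as we do in Theorem 1, is a standard device in learning theory; see the survey [2]. Proposition 2 adapts the rare-examples argument of Ehrenfeucht, Haussler, Kearns and Valiant [3]. Truncated frequencies of the form $\max\{f_D(x),\theta-\epsilon\}$ were used for private mining in [1]. The length bound in Corollary 1 is an elementary consequence of monotonicity, and we claim no novelty for it.

## 7 Conclusions

The $NBI^a$ bound of [10] is false as stated, and tie-breaking does not repair it for all $K$. A map to the negative border and three tail estimates prove a corrected bound for the same output on every dataset. The original sample size remains valid when $\epsilon$ is small enough or when few itemsets are nearly frequent.

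We have not determined whether some other rule can always report at least $K$ itemsets satisfying C1, C2 and C3 from $O(\epsilon^{-2}\ln(3nK/\delta))$ samples. By Proposition 3, such a rule would sometimes have to report itemsets outside the top $K$ of the sample.
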